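# Circuits are Teachable in the Average Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average teaching dimension of a concept class is the mean number of labeled examples needed to distinguish one of its members from all the others. Lee, Servedio and Wan [13] bounded it by $O(ns)$ for $s$-term DNF over $n$ variables, and suggested that other expressive classes might also be easy to teach on average. We establish this for Boolean circuits of unrestricted depth.

Our main result is that circuits with at most $s$ AND/OR gates of unbounded fan-in have average teaching dimension $\Theta(ns)$, for all $s$ between a constant and a constant fraction of $n$. The worst case is $2^n$. The range is optimal up to a constant factor, since the $O(ns)$ bound fails for superlinear $s$. For circuits and formulas of fan-in two we prove the bound $O(s^4)\cdot 2^{O(s^2/n)}$. Both upper bounds use examples that leave some wrong hypotheses consistent, and then count those hypotheses over all targets at once.

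## 1 Introduction

In the model of Goldman and Kearns [10], a teacher must present labeled examples that fit the target concept and no other member of a class $\mathcal C$. For expressive classes the worst case is uninformative. A single AND gate can accept any one point of $\{0,1\}^n$, so the constant $0$ needs all $2^n$ examples. This has led to the study of the *average* teaching dimension, in which the target is a uniformly random function in $\mathcal C$.

Kushilevitz *et al.* [12] showed that this average can be of order $\sqrt{|\mathcal C|}$, so good bounds must use the structure of the class. Such bounds are known for halfspaces [1, 2], and for decision lists and 2-term DNF [5]. Lee, Servedio and Wan [13] obtained $O(ns)$ for DNF and monotone DNF with $s\le 2^{\Theta(n)}$ terms, and also treated juntas and very sparse $GF_2$ polynomials.

Beyond depth two, the positive results we know of concern read-once formulas. Voronenko [16] and Chistikov [6, 7] give short teaching sets when the target depends on every variable and all competing hypotheses are read-once. For circuits the known results are mainly negative. Servedio [15] proved exponential worst-case bounds for monotone circuits. Back de Luca and Fountoulakis [4] showed that *every* target becomes exponentially hard to teach if the class allows one more threshold gate, or two more AND/OR gates, than the target needs.

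This last result shows what an upper bound must achieve. A short teaching set for an $s$-gate circuit rules out all circuits with $s-2$ gates, whatever their depth. It therefore certifies an almost exact circuit lower bound.

**Our Results.** Let $\mathcal U_{\le s}$ be the class of functions on $\{0,1\}^n$ computed by circuits with at most $s$ AND/OR gates of unbounded fan-in. Negations are free, and depth and fan-out are unrestricted. Section 3 proves the following two theorems.

**Theorem 1.** *There are constants $c>0$ and $s_0$ such that for all $s_0\le s\le cn$, the average teaching dimension of $\mathcal U_{\le s}$ is $\Theta(ns)$. The same holds for every subclass of $\mathcal U_{\le s}$ that contains all depth-two circuits with $s$ gates.*

The second statement covers circuits and formulas of each depth $d\ge2$. Thus, in this range, excluding circuits of every depth takes no more examples, up to a constant factor, than the bound of [13] for excluding other DNFs. For DNF that bound extends to exponential $s$. For circuits it cannot.

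**Theorem 2.** *There is a constant $C$ such that for $s\ge Cn$, every function in $\mathcal U_{\le s}$ has teaching dimension $\Omega(\min\{s^2,2^n\})$.*

Section 4 treats the other standard size measure. Let $\mathcal B_{\le s}$ be the class computed by circuits with at most $s$ AND/OR gates of fan-in two.

**Theorem 3.** *For all $s\ge1$, the average teaching dimension of $\mathcal B_{\le s}$ is at most $O(s^4)\cdot2^{O(s^2/n)}$. For $n\ge s^5$ it is $\Theta(s)$. The same holds for formulas with at most $s$ gates of fan-in two.*

This bound is polynomial for $s=O(\sqrt{n\log n})$, while the worst case is exponential in $s$.

The proofs in [13] construct complete teaching sets for most targets and use brute force on the rest. We construct incomplete ones. A given target may be left with very many consistent rivals, and we bound their total cost by counting from the rivals' side. In Theorem 1 almost every target turns out to have depth two. The work lies in handling rivals of arbitrary depth, and in handling exceptional targets until the fraction that remains is $O(2^{-n})$.

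## 2 Preliminaries

Concept classes are sets of functions, not of circuits. A *teaching set* for $f\in\mathcal C$ is a set of examples, labeled by $f$, with which no other member of $\mathcal C$ is consistent. We write $TD(f)$ for the least size of one. The *average teaching dimension* is $\frac1{|\mathcal C|}\sum_{f\in\mathcal C}TD(f)$. Since one more example removes any single rival, we have:

**Fact 1.** *For any set $A$ of examples labeled by $f$, $TD(f)$ is at most $|A|$ plus the number of $g\ne f$ in $\mathcal C$ that are consistent with $A$.*

Two points are *neighbors* if they differ in one variable. A function is *sensitive* to $x$ at a point if flipping $x$ there changes its value.

**Terms.** A term is a conjunction of literals on distinct variables, which we regard as a set of literals. Two terms *conflict* on $x$ if one contains $x$ and the other $\bar x$. Let $L(r)$ be the number of terms with at most $r$ literals. With $H$ the binary entropy function,
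$$L(\alpha n)\le 2^{(H(\alpha)+\alpha)n}\quad(\alpha\le 1/2),\qquad L(0.6n)\le 3^ne^{-2n/225}.$$
The second estimate is Hoeffding's inequality. A function is a *function of* $S_1,\dots,S_q$ if the values of these terms determine its value.

**Lemma 1.** *Partition a set $W$ of variables into $b$ classes. At most $2^{2^q}(n+1)^{b3^q}$ functions of $q$ terms on $W$ are invariant under all swaps of two variables in the same class.*

*Proof.* A function of $q$ terms is given by a map $\{0,1\}^q\to\{0,1\}$ and, for each variable, its pattern of occurrence in $\{0,1,*\}^q$. Permuting the patterns within a class leaves an invariant function unchanged. So the map and the number of variables of each pattern in each class determine it. □

## 3 Circuits of Unbounded Fan-in

We identify two subsets of $\mathcal U_{\le s}$, the *generic* and the *tame* functions. The non-generic functions form an exponentially small fraction of the class. The non-tame ones are rare enough to be taught by brute force. For each tame target we give examples that exclude all generic rivals, and we show that any one rival is consistent with the examples of few tame targets.

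### 3.1 Preliminaries

Put $t=s-1$, $B=3^{nt}/t!$ and $\eta=6c$. Two absolute constants $K,K'$ are fixed in Lemma 4. After that we take $c$ sufficiently small and then $s_0$ sufficiently large, so $n\ge s_0/c$ is also large.

Call a quantity *modest* if for large $n$ it is at most $2^{\epsilon(c)n}$, where $\epsilon(c)\to0$ as $c\to0$. Examples are $2^{O(s)}$, $L(2s)$, $L(\eta n)$ and $n^{O(1)}$. A product of $O(1)$ modest quantities is modest.

**A normal form.** For each nonconstant $f\in\mathcal U_{\le s}$ fix a circuit with the fewest gates, written with AND gates and negated wires. Its output is a gate or the negation of one. The *term* of a gate is the set of literals that feed it directly, so $f$ is a function of at most $s$ terms. We make three changes, none of which adds a gate.

1. In topological order, replace each unnegated wire between gates by the inputs of its source. All wires between gates are now negated.
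2. Let $T_0$ be the term of the output gate. Substitute the values that satisfy $T_0$ into all other gates.
3. Delete each wire between non-output gates whose terms conflict. Such a wire carries $1$ whenever the receiving gate's term is satisfied.

By minimality, the non-output gates compute distinct nonconstant functions, and each has a path to the output. One of $f,\neg f$, which we call $f^*$, now has the form
$$f^*=T_0\wedge\neg h .$$
Here $h$ is the OR of the gates that feed the output. It is a function on the set $W$ of variables outside $T_0$.

**Generic and tame functions.** Two terms are *far* if they conflict on at least $n/100$ variables. In a sequence $T_1,\dots,T_t$, a term is *isolated* if it is far from all the others. In particular it has at least $n/100$ literals. The sequence is *generic* if all its terms are isolated.

The two *corners* of a term are its satisfying assignments in which the free variables are all $0$ or all $1$. They form an antipodal pair in the sense of [13]. A term $S$ *touches* $T$ if some corner of $T$ violates at most one literal of $S$.

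A term is *narrow* if it has at most $0.6n$ literals, and *wide* otherwise. A term is *assembled* from a family of terms if it equals $(U\cap U')\cup E$, where $U,U'$ are unions of subfamilies and $|E|\le2s$.

The sequence $T_1,\dots,T_t$ is *tame* if:

- **(P1)** At most $K$ of its terms are not isolated.
- **(P2)** After at most $K$ terms are deleted, any two corners of different remaining terms agree on at most $0.59n$ variables.
- **(P3)** If a term $S$ touches $r$ of the $T_i$, then $r|S|\le Kn$.
- **(P4)** For $u\ge K'$, no $u$ of the $T_i$ are assembled from one family of at most $u+2K+1$ narrow terms.

A function is *generic* (respectively *tame*) if its fixed circuit has exactly $s$ gates, $|T_0|\le\eta n$, and the other $t$ terms form a generic (respectively tame) sequence.

A gate with an isolated term computes that term and feeds only the output. So for tame $f$,
$$h=h_0\vee\bigvee_{T_i\text{ isolated}}T_i ,$$
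where $h_0$ is a function of the at most $K$ non-isolated terms and implies their OR.

### 3.2 Teaching tame functions

When a point of $\{0,1\}^W$ is used as an example, the remaining variables are set to satisfy $T_0$.

**Lemma 2.** *For tame $f$, there are $O(ns)$ examples with which no generic $g\neq f$ is consistent.*

*Proof.* Let $g$ be generic, with $g^*=S_0\wedge\neg(S_1\vee\dots\vee S_t)$. At a point that does not satisfy $S_0\wedge(S_1\vee\dots\vee S_t)$, the function $g$ is sensitive to at most $\eta n+1<n/100$ variables. At a point satisfying $S_0\wedge S_j$, it is sensitive to exactly the variables of $S_j$.

Give a corner $p$ of an isolated term $T_i$ of $f$, with all $n$ neighbors. At $p$ the function $f$ is sensitive to exactly the variables of $T_i$. If $g$ is consistent, then $p$ satisfies $S_0\wedge S_j$ for some $j$, and $S_j=T_i$. Also $g^*(p)=0=f^*(p)$, so $g^*=g$ exactly when $f^*=f$.

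Next flip two variables of $T_i$ in $p$, and give the resulting point with all its neighbors. It satisfies $T_0$ and $S_0$. There $f$ is sensitive to exactly the variables of $T_0$, and $g$ to exactly those of $S_0$. Hence $S_0=T_0$.

Now repeat the following step. Choose $z$ with $h(z)=1$ that satisfies no term found in an earlier step, and give it with its neighbors. Let $S(z)$ consist of the literals true at $z$ to whose variables $h$ is sensitive at $z$. Every consistent generic $g$ has $S(z)$ among $S_1,\dots,S_t$.

If $S(z)$ does not imply $h$, give a point that shows this, and no generic rival remains. None remains after $t+1$ terms have been found, either. Otherwise the process ends with $h$ equal to the OR of the terms found. Since $f$ needs $s$ gates, there are exactly $t$ of them, so $g=f$. □

**The examples.** For tame $f$, let $A(f)$ consist of:

- the examples of Lemma 2;
- both corners of each isolated term, with their neighbors;
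- for each pair $x,y\in W$ whose swap changes the function $h_0$, two points $z,z'$ related by that swap with $h_0(z)=1$ and $h_0(z')=0$.

The first two items contain $O(ns)$ examples. The third contains at most $n^2$, and is empty if $f$ is generic.

**Each rival fits few targets.** The next lemma is the main step. Its proof never looks at the wiring of $g$, which is why depth plays no role.

**Lemma 3.** *Let $g$ be any function of at most $s$ terms. The number of tame $f$ for which $g$ is consistent with $A(f)$ is modest.*

*Proof.* We describe such an $f$ by $O(1)$ choices, each from a modest number of options.

First give $T_0$ and say whether $f^*=f$. Restricted to the subcube $T_0$, the function $g$ is a function of a known list of at most $s$ terms on $W$. Call these the *listed* terms. It remains to describe $h$.

*Step 1: any one isolated term.* Let $T_i$ be isolated, with corners $p,p'$. Let $U$ and $U'$ be the unions of the listed terms satisfied at $p$ and at $p'$. A literal in $U\cap U'$ is true at both corners, so it belongs to $T_i$.

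Conversely, let $\ell\in T_i$. Flipping its variable at either corner changes $g$, and hence changes some listed term. That term *accounts for* $\ell$ at the corner in one of two ways: it is satisfied and contains $\ell$, or $\bar\ell$ is its only violated literal. Therefore
$$T_i=(U\cap U')\cup E,\tag{1}$$
where every literal of $E$ is accounted for in the second way at some corner. In particular $|E|\le2s$. So $T_i$ can be described in $4^sL(2s)$ ways, which is affordable for $O(1)$ of the terms.

*Step 2: matching most terms.* Let $J$ index the isolated terms not deleted in (P2), so $|J|\ge t-2K$. A *partner* of $i\in J$ is a wide listed term satisfied at a corner of $T_i$. By (P2), a partner of $i$ touches no $T_j$ with $j\in J\setminus\{i\}$.

Suppose $u$ indices in $J$ have no partner. At least $|J|-u$ listed terms are wide, so at most $u+2K+1$ are narrow. By (1), the $u$ terms without partners are assembled from these narrow terms. Thus $u<K'$ by (P4).

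For each other $i\in J$ choose one partner $S_i$. Call the $O(1)$ listed terms that were not chosen *special*. Let $\lambda_i$ be the total length of the special terms that touch $T_i$. By (P3), $\sum_i\lambda_i=O(n)$. Call $i\in J$ *clean* if it has a partner and $\lambda_i<n/400$. All but $O(1)$ of the $t$ indices are clean.

Let $i$ be clean. At a corner of $T_i$, only $S_i$ and special terms can account for literals. The special terms account for fewer than $n/400$, and $S_i$ accounts for at most one unless it is satisfied. Since $|T_i|\ge n/100$, both corners satisfy $S_i$. It follows that
$$S_i\subseteq T_i,\qquad |T_i\setminus S_i|<n/400.\tag{2}$$

*Step 3: all clean terms together.* Mark which listed terms are special and which are the chosen partners of clean indices. This can be done in $3^s$ ways.

For each special $S$, give the set of $r$ clean terms that it touches, naming them by their partners. At each of their corners record one of $|S|+2$ outcomes: $S$ is satisfied, a specified literal of $S$ contributes its negation to $E$, or neither. By (1), this determines all clean terms.

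There are at most $2^s(|S|+2)^{2r}$ options for $S$, where $r\le cn$ and $r|S|\le Kn$. This is modest, because
$$r\log_2(|S|+2)\le r+2r\sqrt{|S|}\le cn+2\sqrt{cK}\,n .$$
The $O(1)$ isolated terms that are not clean are described by Step 1.

*Step 4: the function $h_0$.* Only $O(1)$ listed terms are not chosen partners of clean indices. Partition $W$ into $O(1)$ classes by the pattern of occurrence in these terms.

Suppose swapping two variables in one class changes $h_0$, and let $z,z'$ be the corresponding examples. The point $z$ satisfies a non-isolated term, so it violates at least $n/100$ literals of each isolated term. Hence $z$ and $z'$ satisfy no isolated term, and $h(z)\ne h(z')$. By (2), they also satisfy no $S_i$ with $i$ clean. Every other listed term has the same value at $z$ and $z'$, by the choice of the classes. So $g$ takes the same value on the two examples, a contradiction.

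Thus $h_0$ is invariant within classes, and Lemma 1 leaves $n^{O(1)}$ options for it. □

### 3.3 Average-case teaching dimension of $\mathcal U_{\le s}$

**Lemma 4.** *For suitable absolute constants $K,K'$, a sequence of $t$ independent uniform terms fails to be generic with probability at most $t^2e^{-n/12}$, and fails to be tame with probability at most $2^{-1.25n}$.*

*Proof.* Let $\Gamma$ be the graph joining the pairs of terms that are not far, and let $\mu$ be the size of its largest matching. Two random terms conflict on each variable with probability $2/9$. By Hoeffding's inequality they are joined with probability at most $e^{-n/12}$. Disjoint pairs are independent, so
$$\Pr[\mu\ge m]\le (t^2e^{-n/12})^m.\tag{3}$$
The case $m=1$ is the first claim.

For (P1), some term has fewer than $n/25$ literals with probability at most $tL(n/25)3^{-n}\le t2^{-1.3n}$. A fixed term with at least $n/25$ literals is joined to a random term with probability at most $e^{-n/1800}$. So some such term has degree at least $d$ with probability at most $t(te^{-n/1800})^d$. This is below $4^{-n}$ for a large constant $d$. By (3), also $\Pr[\mu>40]\le4^{-n}$. Outside these events, at most $80d$ terms are not isolated.

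For (P2), given corners of two independent terms agree on each variable with probability at most $5/9$. So a pair of terms violates the agreement bound with probability at most $4e^{-n/500}$. For a large constant $d$, there are $d$ disjoint violating pairs with probability below $4^{-n}$. Otherwise we delete the terms of a maximal set of disjoint violating pairs.

For (P3), terms of length below $25$ meet the bound trivially. A fixed term of length $\ell\ge25$ touches a random term with probability at most $2\ell(2/3)^{\ell-1}\le e^{-\ell/5}$. So (P3) fails with probability at most $3^n2^te^{-Kn/5}$. Fix $K$ so that this is below $4^{-n}$ and the two preceding paragraphs apply.

For (P4), fix $u$ and put $v=u+2K+1$. A family of $v$ terms assembles at most $4^vL(2s)$ terms. A union bound over the $u$ indices and the family gives probability at most
$$t^u\,L(0.6n)^v\left(\frac{4^vL(2s)}{3^n}\right)^{u}\le 3^{(2K+1)n}\left(t\,4^vL(2s)\,e^{-2n/225}\right)^u\le3^{(2K+1)n}e^{-nu/200},$$
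since $t4^vL(2s)$ is modest. The sum over $u\ge K'$ is below $4^{-n}$ for a large constant $K'$. □

To pass from terms to functions we must count wirings. There can be $2^{\Theta(s^2)}$ of them, but the normal form permits wires only along $\Gamma$.

**Lemma 5.** *At least $B/2$ functions have a $t$-term DNF. In $\mathcal U_{\le s}$, at most $2^{-n/10}B$ functions are not generic, and at most $2^{-n}B$ are not tame.*

*Proof.* The first claim is proved as in [13]. At least half of all sequences are generic, and the terms of a generic DNF are the connected components of its set of positive points.

Next consider functions whose circuit has $s$ gates, with $|T_0|\le\eta n$ and with $(T_1,\dots,T_t)$ in a permutation-invariant event $\mathcal A$. Each such function gives $t!$ circuits with numbered gates. These are all different, because the gates compute distinct functions.

The graph $\Gamma$ has at most $2\mu t$ edges, so a sequence of terms admits at most $2^t9^{\mu t}$ wirings. By (3), the number of these functions is at most
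$$2L(\eta n)\,2^t\Big(9^{40t}\Pr[\mathcal A]+\sum_{m>40}(9^tt^2e^{-n/12})^m\Big)B .$$
This is at most a modest multiple of $(\Pr[\mathcal A]+4^{-n})B$. We apply it to the two events of Lemma 4.

For circuits with $t'<t$ non-output gates and $|T_0|\le\eta n$, the same count gives a modest multiple of $3^{nt'}/t'!\le t3^{-n}B$.

Finally, if $|T_0|>\eta n$, the other terms use fewer than $(1-\eta)n$ variables. There are at most $2s\cdot3^{n+(1-\eta)nt+2t^2}$ such circuits, while $B\ge3^{nt-t^2}$. We have $3t\le\eta n/2$, and we may assume $t\ge4/\eta$. So the ratio is at most $2s\cdot3^{-n}$.

Adding these contributions and the two constant functions proves the lemma. □

**Proof of Theorem 1.** Let $\mathcal C$ be a class as in the theorem, so $|\mathcal C|\ge B/2$. Teach each non-tame function with all $2^n$ points. For tame $f$, apply Fact 1 to $A(f)$.

By Lemma 2, only non-generic rivals remain. By Lemma 3, each of them remains for at most $2^{n/10}$ targets. Lemma 5 now gives
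$$\sum_{f\in\mathcal C}TD(f)\le O(ns)|\mathcal C|+n^2\,2^{-n/10}B+2^{n/10}\,2^{-n/10}B+2^n\,2^{-n}B=O(ns)|\mathcal C| .$$

For the lower bound, at least half of $\mathcal C$ is generic. If $f$ is generic, deleting a literal $\ell$ from some $T_i$ with $i\ge1$ gives a depth-two rival. It differs from $f$ exactly on the subcube $T_0\wedge(T_i\setminus\{\ell\})\wedge\bar\ell$. These subcubes are pairwise disjoint, so $TD(f)\ge tn/100$. □

For $s<s_0$ the average is still polynomial in $n$. Give two examples for each swap of variables that changes $f$. By Lemma 1, each $g$ is then consistent with the examples of $n^{O(1)}$ targets, and Fact 1 applies.

### 3.4 Superlinear size

We use a theorem of Ishai *et al.* [11]: there is a pairwise independent family of maps $\{0,1\}^n\to\{0,1\}^n$, each computed by a circuit of size $O(n)$.

**Proof of Theorem 2.** We show that any labeling of $M\ge2$ points is consistent with a circuit of $O(n+\sqrt M)$ gates. This suffices, since any $M-1<2^n$ examples can be extended by a wrongly labeled point.

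By [11], $O(n)$ gates map the points injectively to strings of $m=\min\{n,\lceil2\log_2M\rceil\}$ bits.

A table with $N$ one-bit entries needs only $O(\sqrt N)$ gates (see [8]). To see this, compute all minterms of each half of the address, use one OR and one AND for each row, and take the OR of the rows.

Now proceed in rounds. If $M'$ points remain, some linear map over $GF_2$ to $\lceil\log_2 2M'\rceil$ bits sends at least half of them to cells of their own. One table flags these cells and another stores their labels. The other points pass to the next round. The circuit outputs the label from the first round in which its input's cell is flagged.

The linear maps use $O(\log^3M)$ gates in total. The table costs form a geometric series with sum $O(\sqrt M)$. □

## 4 Circuits of Fan-in Two

**Worst-case teaching dimension.** The constant $0$ must be distinguished from every conjunction of literals on the first $\min\{s+1,n\}$ variables. It therefore needs $2^{\min\{s+1,n\}}$ examples.

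For the average case, we cut a rival's circuit into few read-once pieces. A first set of examples forces the target to decompose along the same pieces. We then test each such decomposition exhaustively, and count the decompositions of all targets together. In this section $C$ denotes an absolute constant whose value may change.

### 4.1 Preliminaries

Circuits here have one input node for each variable that they read, and every node leads to the output. A circuit with $q$ gates and $m$ inputs has *excess* $q-m+1$. This is the cycle rank of its underlying graph, and it equals the sum of (fan-out $-\,1$) over the non-output nodes. Fixing variables and simplifying only deletes and contracts edges, so it cannot increase the excess.

Let $\mathcal E(V,k)$ be the set of functions that depend on exactly the variables in $V$ and have a circuit of excess at most $k$. A nonconstant member of $\mathcal B_{\le s}$ with $m$ relevant variables lies in some $\mathcal E(V,k)$ with $k=s+1-m$.

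A *block* is a nonconstant function computed by a read-once formula. A *chain* is a sequence $(h_1,\dots,h_r)$ of blocks on disjoint sets of variables. It is *long* if $r\ge2$, and we identify a block with a chain of length one. The *state* of a chain is $*$ if all $h_i=0$. Otherwise it is the parity of the least $i$ with $h_i=1$.

A function $f$ *respects* a chain if assignments to the chain's variables that have the same state leave the same subfunction of $f$. For a block, this is a disjoint decomposition in the sense of Ashenhurst [3]. If $f$ respects a chain, it respects every consecutive subchain.

A *system* for $f$ is a set of chains that $f$ respects and whose variable sets partition the relevant variables of $f$. The states of these chains determine the value of $f$.

**Lemma 6.** *Every $g\in\mathcal E(V,k)$ has a system consisting of at most $4k$ chains and at most $k+1$ further blocks.*

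*Proof.* At most $k$ nodes have fan-out two or more, and at most $2k$ wires leave them. Cut these wires, leaving a *stub* at each receiving end. The circuit falls into at most $k+1$ trees. A tree without stubs computes a block.

In a tree with $p\ge1$ stubs, $p-1$ gates have stubs below both inputs. They divide the routes from the root to the stubs into $2p-1$ paths, possibly empty. Every gate on such a path has a stub-free side input.

For each gate on a path, take the block that equals $1$ when the side input forces the gate's value. If no gate is forced, the path passes its bottom value to its top, up to a fixed negation. Otherwise the top value is a constant determined by the highest forced gate.

Starting from the top, group the gates into maximal runs with the same constant, and let $h_i$ be the OR of the blocks in the $i$th run. The top value is determined by the bottom value and the state of $(h_1,h_2,\dots)$. So $g$ respects this chain. □

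A long chain respected by $f$ is *flat* if two of its three subfunctions coincide. A chain $\sigma$ in a system is *guarded* if its length is even and the system contains blocks $u,v$ such that the concatenation $(u,\sigma,v)$ is respected by $f$ and is not flat.

For $f\in\mathcal E(V,k)$, a system is *tidy* if it has at most $17k+1$ chains, at most $4k$ of them are long, and each long one is flat or guarded.

### 4.2 Teaching $\mathcal E(V,k)$

Fix $k\ge1$ and $f\in\mathcal E(V,k)$. Let $A(f)\subseteq\{0,1\}^V$ contain the following examples.

- For each variable, two neighbors showing that it is relevant.
- Two points for each chain that $f$ does not respect and that has one of the forms $(h\wedge h')$, $(h\vee h')$, $(h,h')$ or $(h,h',h'')$, where $h,h',h''$ are disjoint blocks that $f$ does respect. The points differ only on that chain, give it the same state, and have different labels.
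- For each tidy system of $f$, one point for each combination of states.

**Lemma 7.** *If $g$ is a function on $V$ computed with at most $|V|+k-1$ gates and is consistent with $A(f)$, then $g=f$.*

*Proof.* The first item gives $g\in\mathcal E(V,k)$.

We claim that $f$ respects every chain that $g$ respects. For blocks this follows from the second item by induction on formula size, since every function respects a literal. The second item then gives the claim for chains of length two and three.

For a longer chain, $f$ respects every window of at most three consecutive blocks. Take a vector of block values whose first $1$ is in position $i$. Using windows of length two, we can change all later entries to $1$ without changing the subfunction of $f$. If $i\ge3$, we can then change the window $0,0,1$ to $1,1,1$. Repeating this leads to $11\cdots1$ or $01\cdots1$, according to the parity of $i$. The claim follows.

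So the system of Lemma 6 for $g$ is also a system for $f$. Refine each long chain that is not flat for $f$ as follows. If its length is at most three, split it into blocks. Otherwise, first split off its last block if its length is odd. What remains is not flat, as one sees by setting that block to $0$. Then split off the first and last blocks of what remains. The middle part is guarded.

Each chain gives at most four pieces, so the result is tidy for $f$. It is still a system for $g$. Both functions are determined by its states, and they agree on every combination of states. □

The next lemma lets us represent a guarded chain by two variables without recording that they form a pair. Say that $x$ *masks* another variable $y$ in $F$ if some setting of $x$ makes $y$ irrelevant.

**Lemma 8.** *Suppose $F$ respects a chain of variables $(y_0,y_1,y_2,y_3)$ that is not flat. Then $y_1$ is the only variable that masks $y_2$ and is masked by every other variable that masks $y_2$.*

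*Proof.* Both $y_0$ and $y_1$ mask $y_2$, and $y_0$ masks $y_1$. When $y_0=y_1=0$, flipping $y_2$ exchanges the states $*$ and $1$ if $y_3=0$, and the states $0$ and $1$ if $y_3=1$. So $y_3$ does not mask $y_2$.

For the same reason, if a setting $z=\beta$ of an outside variable makes $y_2$ irrelevant, it makes the whole chain irrelevant. In particular $z$ masks $y_1$. Thus $y_1$ has the stated property.

Any other variable with the property would be masked by $y_1$. Under either setting of $y_1$, the function still depends on $y_0$, so $y_1$ does not mask $y_0$. Nor does it mask such a $z$, since we could then also set $z=\beta$ without losing the dependence on $y_0$. □

### 4.3 Average-case teaching dimension of $\mathcal B_{\le s}$

We count with exponential generating functions, following Wright's approach to graphs of given excess [17]. Let $m!\,r_m$ be the number of blocks on $m$ given variables, and let $R(z)=\sum r_mz^m$.

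A block has a unique representation as an alternating AND/OR tree with literals at the leaves. If $w(z)$ counts the literals and the AND-rooted trees, then $R=e^w-1=2w-2z$. Singular inversion [9, Theorem VI.6] applied to $2z=2w+1-e^w$ gives
$$r_m=\Theta(\rho^{-m}m^{-3/2}),\qquad R(\rho)=1,\qquad \rho=\ln2-\tfrac12 .$$

Chains, including the empty one, are counted by $Q=1/(1-R)$. Differentiating gives $R'=4Q-2$. Hence $Q$ is bounded coefficientwise by $C(1-z/\rho)^{-1/2}$. Also $RQ=Q-1$. So for $a\ge0$ and $k\ge1$,
$$[z^m]R^aQ^{4k}\le C^k\rho^{-m}\binom{m+2k-1}{2k-1}.\tag{4}$$

Put $\beta(m,k)=k^k\binom{m+2k-1}{2k-1}$.

**Lemma 9.** *For $|V|=m$ and $k\ge1$,*
$$\sum_{f\in\mathcal E(V,k)}|A(f)|\le C^k\,m^3\,\beta(m,k)\,m!\,\rho^{-m}.$$

*Proof.* We first bound $e(m,k)=|\mathcal E(V,k)|/m!$. In the proof of Lemma 6, shrink each path to an edge and each stub-free tree to a vertex. What remains has $O(k)$ vertices, in-degree at most two and cycle rank at most $k$.

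There are at most $(Ck)^k$ such graphs. A spanning tree directed toward the output, with the heads of the other edges marked, can be chosen in $C^k$ ways. Each of the at most $k$ other edges then has $O(k)$ possible tails.

Gate types, negations and the constant of the top run of each path take $O(k)$ bits. Once these are fixed, the chains and blocks determine the function. So (4) gives
$$e(m,k)\le C^k\beta(m,k)\rho^{-m}.\tag{5}$$
This accounts for the first item of $A(f)$.

For the second item, count the functions $f$ together with $j\in\{2,3\}$ disjoint blocks that $f$ respects. Replacing each block by a variable gives a function of some number $m'$ of variables. Up to renaming and negating variables it is a restriction of $f$, so its excess is at most $k$. By (5) and $R(\rho)=1$, the count divided by $m!$ is at most
$$\sum_{m'\le m}(m')^j\,e(m',k)\,[z^{m-m'+j}]R^j\le C^km^3\beta(m,k)\rho^{-m}.$$

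For the third item, count the pairs consisting of a function $f$ and a tidy system for it. Replace

- each block by a variable for its value;
- each flat chain by a variable indicating the state whose subfunction differs from the other two;
- each guarded chain by a two-variable chain $(y,y')$ with the same state.

This gives a function $F$ of $m'\le21k+1$ variables, all relevant. It is again a restriction of $f$ up to renaming and negation. Indeed, every nonconstant function restricts to a literal, and in a guarded chain we can set all but the first two blocks to $0$.

Number the new variables in any of $m'!$ ways. Record $F$ and one of six roles for each variable: block, flat with a specified state, first of a pair, or second of a pair. Attach the original chain to each variable, except to the first variable of a pair.

Lemma 8 recovers $y$ from $y'$ and $F$. So the record determines $f$, the system and the numbering. By (4) and (5), the number of pairs divided by $m!$ is at most
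$$\sum_{m'\le21k+1}6^{m'}e(m',k)\,\max_a\,[z^m]R^aQ^{4k}\le C^k\beta(m,k)\rho^{-m}.$$
Each pair contributes at most $3^{17k+1}$ examples. □

**Proof of Theorem 3.** If $s+1>n/2$, the trivial bound $2^n$ is $2^{O(s^2/n)}$. So assume $s+1\le n/2$.

We use the following fact [14]: for $k\le n$ there are $O(k2^k\log n)$ points of $\{0,1\}^n$ on which every $k$ variables take all $2^k$ values. Such a set is called *$k$-universal*.

The class contains all $\binom n{s+1}(s+1)!\,r_{s+1}$ blocks on $s+1$ variables. In particular it has at least $n2^{s+1}$ members. An $(s+1)$-universal set teaches either constant, so the constants contribute $O(s)$ to the average.

Let $f$ have a set $V$ of $m\ge1$ relevant variables, and put $k=s+1-m$. Once these variables have been shown to be relevant, a rival can depend on at most $k$ others.

If $k=0$, every remaining rival is read-once on $V$. Chistikov [6] proved that $2m+1$ examples distinguish a read-once function that depends on all of its $m$ variables from all other read-once functions of those variables. So these targets also contribute $O(s)$.

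If $k\ge1$, combine each point of $A(f)$ with each point of a $k$-universal set for the variables outside $V$. By Lemma 7 this is a teaching set. By Lemma 9, the targets with this value of $k$ contribute at most
$$\frac{\binom nm\,C^k\log n\cdot m^3\beta(m,k)\,m!\,\rho^{-m}}{\binom n{s+1}(s+1)!\,r_{s+1}}\le s^{7/2}\log n\cdot\frac{(Cs^2/n)^k}{k!}.$$
Here we used $n-s\ge n/2$, $m+2k-1\le2s$ and $k^k/(2k-1)!\le C^k/k!$.

Summing over $k$, the average teaching dimension is at most
$$O(s)+s^{7/2}\log n\cdot\big(e^{Cs^2/n}-1\big).$$
We have $e^x-1\le\min\{1,x\}e^x$ and $\min\{1,s^2/n\}\log n=O(\log 2s)$. So the bound is $O(s^4)\cdot2^{O(s^2/n)}$ in general, and $O(s)$ when $n\ge s^5$. The denominator counted only read-once formulas, so the same bound holds for formulas.

For the lower bound, take $M<2^n$ examples and add one wrongly labeled point. A decision tree with at most $M$ internal nodes fits them all, and it gives a formula with at most $3M$ gates. Hence every target needs at least $\min\{2^n,s/3\}$ examples. □

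Our theorems bound the number of examples, not the time needed to find them. They also leave open whether the average teaching dimension of circuits is $\mathrm{poly}(n,s)$ for *every* $s$. For unbounded fan-in, Theorems 1 and 2 suggest $\Theta(s(n+s))$ at all polynomial sizes. Proving this would require understanding typical circuits whose wiring carries more information than their terms.
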